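# SAMPLE SIZES FOR ENTROPY ESTIMATION IN HIGH DIMENSIONS: SPECTRAL GAP VERSUS LOG-SOBOLEV INEQUALITY

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

We ask how many independent snapshots of a molecule with $p$ coordinates determine its entropy to within $\Delta$ nats, for $1\le\Delta\le cp$. The force is assumed Lipschitz and the dynamics fast to relax, with a fixed, sufficiently large constant. The worst case is taken over all flat configuration spaces. The answer depends on what relaxation means.

Under a spectral gap, every estimator needs $\exp(cp\ln(p/\Delta))$ observations, and a nearest neighbor estimator succeeds with $\exp(Cp\ln p)$. For $\Delta\le p^{0.9}$ it is therefore optimal up to the constant in the exponent. Under a log-Sobolev inequality, the logarithm of the required sample size is $\sqrt{p/\Delta}$ up to powers of $\ln p$, while nearest neighbor estimators still need exponentially many observations.

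The spectral gap bound uses an anisotropic torus. On the standard torus we prove an exponential bound for $\Delta=1$ when the Lipschitz constant is of order $\ln p$. No claim is made about computing time.

**Key Words and Phrases:** Entropy, lattice packing, log-Sobolev inequality, molecular dynamics, nearest neighbor, relaxation time, sample complexity, spectral gap, torsional angles.

## 1. INTRODUCTION

The enthalpy of a molecule is an average over a simulation, but its entropy is not. Karplus and Kushick (1981) obtained the entropy by fitting a normal distribution. Since torsional angles are often multimodal, Singh, Misra, Hnizdo, Fedorowicz, and Demchuk (2003) turned to $k^{th}$ nearest neighbor estimators, extending Kozachenko and Leonenko (1987), and applied them with one and four angles. A macromolecule has hundreds. Can another non-parametric estimator do substantially better there?

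The data of Singh et al. suggest a natural hypothesis. They are snapshots of a simulation, spaced far enough apart for the system to lose its memory. We therefore consider molecules that lose their memory quickly. There are two standard ways to say this, and they lead to very different answers.

Let $M=\mathbb R^p/\Lambda$, where $\Lambda$ is any discrete subgroup. This covers Cartesian coordinates ($\Lambda=\{0\}$) and the standard torus $\mathbb T^p$ ($\Lambda=2\pi\mathbb Z^p$). It also covers torsional angles $\theta$ that diffuse with a constant mobility matrix $\mathsf M$, through the substitution $x=\mathsf M^{-1/2}\theta$. That substitution changes the entropy by a known constant, and every flat torus arises from it.

Let $X_1,\ldots,X_n$ be independent with density $f=e^{-U}$ on $M$, and let $H(f)=E\,U(X_1)$. If $B_i$ is the ball about $X_i$ reaching its $k^{th}$ nearest neighbor, the estimator of Singh et al. is

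$$\hat H_k^{(n)}=\frac1n\sum_{i=1}^n\ln\left[n\operatorname{vol}(B_i)\right]-\Psi(k),\tag{1}$$

where $\Psi$ is the digamma function and volumes are taken in $M$.

Consider the Langevin dynamics $dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dB_s$. Every autocorrelation decays at least as fast as $e^{-s/K}$ exactly when $f$ has a *spectral gap*:

$$\operatorname{Var}_f\varphi\le K\,E_f|\nabla\varphi|^2\quad\text{for all }\varphi.\tag{2}$$

Write $D(g\|f)=E_g\ln(g/f)$ and $I(g\|f)=E_g|\nabla\ln(g/f)|^2$. The relative entropy from every initial law decays at least as fast as $e^{-2s/K}$ exactly when $f$ satisfies the *log-Sobolev inequality*:

$$D(g\|f)\le\tfrac K2\,I(g\|f)\quad\text{for all }g.\tag{3}$$

Fix $\kappa\ge1$. Let $\mathcal P(M,\kappa)$ consist of the densities for which $\nabla U$ is $\kappa$-Lipschitz and (2) holds with $K=\kappa$. Define $\mathcal L(M,\kappa)$ in the same way from (3). No convexity is assumed.

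An estimator is *accurate to $\Delta$* on a class if, for each member, its error is at most $\Delta$ with probability at least 0.9. Let $n_{\mathcal P}(p,\Delta)$ and $n_{\mathcal L}(p,\Delta)$ be the least sample sizes for which every $M$ of dimension $p$ admits such an estimator on the respective class. The estimator may depend on $M$, $\kappa$ and $\Delta$, and it sees only the observations.

We prove that there are absolute constants $\kappa_0,c>0$ such that, for $\kappa\ge\kappa_0$, large $p$ and $1\le\Delta\le cp$,

$$c\,p\ln(p/\Delta)\ \le\ \ln n_{\mathcal P}(p,\Delta)\ \le\ C\,p\ln p,\tag{4}$$

$$c\sqrt{p/\Delta}-\ln p\ \le\ \ln n_{\mathcal L}(p,\Delta)\ \le\ C\sqrt{p/\Delta}\,\ln(p/\Delta)\ln p,\tag{5}$$

where $C$ depends only on $\kappa$. The upper bound in (4) is attained by (1). Thus one nat of accuracy costs $p^{\Theta(p)}$ observations under (2), and $\exp(p^{1/2+o(1)})$ under (3). A fixed small error per coordinate costs exponentially many under (2), and polynomially many under (3).

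Most of the theory of (1) concerns fixed $p$. It includes efficiency (Berrett, Samworth, and Yuan, 2019) and near-minimax rates (Jiao, Gao, and Han, 2018; Han, Jiao, Weissman, and Wu, 2020). For growing $p$, Goldfeld, Greenewald, Niles-Weed, and Polyanskiy (2020) proved an exponential lower bound for Gaussian-smoothed laws, without a mixing hypothesis. Eldan (2011) showed that polynomially many random points do not determine the volume of a convex body. Bizeul and Klartag (2025) studied the learning of Lipschitz functions from subexponentially many observations under log-concave laws.

The work closest to (5) is the preprint arXiv:2612.27425 (2026). For a class of densities with Lipschitz score, it shows that learning the law in total variation takes $\exp(\Theta(\sqrt p\ln p))$ observations, and it also treats other accuracies. So the square root has appeared before. To our knowledge, the law (5) for entropy on arbitrary flat spaces, the bound (4), and the separation between them are new.

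Section 2 treats the estimator (1) and both lower bounds. Section 3 constructs the estimator that attains (5). Section 4 gives an example on the standard torus, and Section 5 discusses applications and limitations.

We use the following standard facts (Bakry, Gentil, and Ledoux, 2014), where $W_2$ is the quadratic Wasserstein distance.

- Inequality (3) implies (2). It also implies $Ee^{\lambda(\varphi-E\varphi)}\le e^{K\lambda^2/2}$ for 1-Lipschitz $\varphi$, and
$$W_2(g,f)^2\le2K\,D(g\|f)\le K^2I(g\|f).\tag{6}$$
- In (2) and (3), a product has the larger of the two constants, and an $L$-Lipschitz image has constant $L^2K$. Convolution with $\gamma_t=N(0,tI)$ gives the constant $K+t$.
- An $\alpha$-strongly convex potential on $\mathbb R^p$ gives $K=1/\alpha$.

Integration by parts gives $E_f|\nabla U|^2\le\kappa p$ in both classes. Functions on $M$ are identified with periodic functions on $\mathbb R^p$, and $d$ is the distance in $M$.

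## 2. THE NEAREST NEIGHBOR ESTIMATOR AND LOWER BOUNDS

Put $Q_k=\sum_{j\ge k}j^{-2}$. The first theorem bounds the error of (1) uniformly over the spectral gap class.

**Theorem 7.** *There is $C=C(\kappa)$ such that, for $p\ge C$, $1\le k\le p$, $n\ge p^{Cp}$, every $M$ and every $f\in\mathcal P(M,\kappa)$,*

$$E\left|\hat H_k^{(n)}-H(f)\right|\le\sqrt{Q_k}+1/p .$$

*In particular, $k=500$ gives the upper bound in (4).*

**Proof.** We first locate the mass of $f$, by the argument of Gromov and Milman (1983). Let $r=\sqrt{2\kappa}$, and let $A^r$ be the $r$-neighborhood of a set $A$. Apply (2) to $\varphi=(1-d(\cdot,A)/r)_+$. If $f(A^r)\le1/2$, then $\operatorname{Var}\varphi\ge f(A)/2$, and hence

$$f(A^r)\ge2f(A).\tag{8}$$

Let $m^*=\sup_xf(B(x,r))$, and choose $o$ with $f(B(o,r))\ge m^*/2$. If $f(B(o,jr))\le1/2$, then (8) and a covering by balls of radius $r$ give

$$2^{j-2}m^*\le f(B(o,jr))\le(2j+1)^pm^*.$$

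This is impossible for $j=\lceil Cp\ln p\rceil$. So $f(B(o,R_0))>1/2$ for $R_0=jr$. Applying (8) to complements of balls now gives $P[d(X_1,o)\ge R_0+ir]\le2^{-i}$.

Let $R$ be the radius of $B_1$. Since $R\le d(X_1,o)+\max_{2\le i\le k+1}d(X_i,o)$, we have $ER^4\le p^{C}$.

Divide $B(o,2R_0)$ into at most $(Cp^3R_0)^p$ cells of diameter at most $p^{-3}$. By exchangeability, the probability that $X_1$ lies in a given cell and that this cell holds at most $k$ observations is at most $k/n$. Therefore

$$P[R>p^{-3}]\le2^{-j}+(Cp^3R_0)^p\,k/n .$$

By the Cauchy–Schwarz inequality, $ER^2\le2p^{-6}$ once $n\ge p^{Cp}$.

The $i^{th}$ term of (1) equals

$$U(X_i)+\left[\ln(nf(B_i))-\Psi(k)\right]-\ln\frac{f(B_i)}{f(X_i)\operatorname{vol}(B_i)}.$$

By (2), the average of the first terms has variance at most $\kappa^2p/n$. The variable $f(B_i)$ has the Beta$(k,n-k)$ law. So the second term has mean $\ln n-\Psi(n)\in[0,1/n]$ and variance at most $Q_k$. For $i=1$, the third term is at most $R|\nabla U(X_1)|+\kappa R^2/2$ in absolute value, and this has expectation at most $Cp^{-5/2}$. Adding the three bounds proves the inequality. The last assertion follows from Markov's inequality. ∎

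Both lower bounds come from one construction. Half of the coordinates carry a random field, and the field slightly biases the other half.

**Lemma 9.** *There is an absolute constant $\kappa_0$ such that the following holds for large $p$. Let $q=\lfloor p/2\rfloor$, $m\ge1$, $\alpha\ge1$ and $s=m/q$. Let $\pi\in\mathcal P(M_0,1)$, where $M_0=\mathbb R^q/\Lambda_0$. Let $\nu$ be a symmetric law on the frequencies $v$ for which $e^{iv\cdot x}$ is $\Lambda_0$-periodic, and suppose that*

$$\int e^{v\cdot u}\,d\nu(v)\le e^{s|u|^2/2}\quad\text{for all }u.$$

*Put $\Phi(x)=\int\cos(v\cdot x)\,d\nu(v)$ and $\eta^2=E\,\Phi(X-X')^2$, with $X,X'$ independent from $\pi$. If $\Delta\le q/(400\alpha^2m^2)$, an estimator accurate to $\Delta$ on $\mathcal P(M_0\times\mathbb T^{p-q},\kappa_0)$ needs*

$$n\ge\tfrac12\left(e^{-\alpha q}+\sqrt q\,\eta\right)^{-1}.$$

*The same holds with $\mathcal L$ in place of $\mathcal P$ throughout.*

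**Proof.** Constants here are absolute. If $p$ is odd, the last angle is uniform and is ignored.

*The field.* Let $F=(F_1,\ldots,F_q)$ consist of independent centered Gaussian fields on $M_0$, each with covariance $\Phi(x-x')$. The hypothesis on $\nu$ shows that a derivative of $F_j$ of order $i\le3$, in unit directions, has variance at most $Cs^i$.

Put $\rho=s^{-1/2}$. For $i=0,1,2$ and $|u|,|w|\le1$, let

$$G_i(x,u,w)=\rho^i\,u\cdot D^iF(x)[w,\ldots,w].$$

These processes have bounded variance. Their increments have standard deviation at most $C(|x-x'|/\rho+|u-u'|+|w-w'|)$.

Fix a ball of radius $\rho$. Dudley's bound and Gaussian concentration (Ledoux and Talagrand, 1991) show that, with probability at least $1-e^{-\alpha q}$, all three processes are bounded by $C_1\sqrt{\alpha q}$ for $x$ in that ball. Let $\mathcal B$ be the random set of points $x$ at which this bound fails for some $i,u,w$.

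We remove $\mathcal B$ by a cutoff. The function $h=\min(1,d(\cdot,\mathcal B)/\rho)$ is $1/\rho$-Lipschitz. By Lasry and Lions (1986), its regularization

$$\tilde h(x)=\sup_y\inf_z\left[h(z)+2|y-z|^2/\rho^2-4|x-y|^2/\rho^2\right]$$

has an $8/\rho^2$-Lipschitz gradient. It is also periodic, $1/\rho$-Lipschitz, and within $1/8$ of $h$.

Let $\psi$ be a fixed smooth function that rises from 0 at $1/4$ to 1 at $3/4$, and put $\tilde F=\psi(\tilde h)F$. The factor $\psi(\tilde h)$ vanishes near $\mathcal B$. So the product rule gives, almost everywhere and for unit $w$,

$$\|D\tilde F\|_{op}\le C\sqrt{\alpha m},\qquad|D^2\tilde F[w,w]|\le Cm\sqrt{\alpha/q}.\tag{10}$$

For each fixed $x$, we have $\tilde F(x)=F(x)$ with probability at least $1-e^{-\alpha q}$.

*The densities.* Let $a=1/(2\alpha m)$. On $M_0\times\mathbb T^q$ define

$$f_0(x,y)=\frac{\pi(x)}{(2\pi)^q},\qquad f_F(x,y)=f_0(x,y)\prod_{j=1}^q\left(1+a\sin\tilde F_j(x)\cos y_j\right).$$

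The first and second derivatives of $\ln(1+a\sin u\cos y)$ are at most $Ca$. By (10) and the Cauchy–Schwarz inequality, the Hessian of $\ln(f_F/f_0)$ has norm at most $Ca(\alpha m+\sqrt\alpha\,m+1)\le C$.

Next, $f_F$ is the image of $f_0$ under the map $(x,y')\mapsto(x,y)$ defined by

$$y_j+a\sin\tilde F_j(x)\sin y_j=y'_j .$$

By (10), this map is $C$-Lipschitz. Hence $f_0$ and every $f_F$ belong to the required class.

*Their entropies.* For $|z|\le1$ we have $(1+z)\ln(1+z)\ge z+z^2/3$. Thus

$$H(f_0)-H(f_F)\ge\frac{a^2}6\,E_\pi\sum_j\sin^2\tilde F_j(X).$$

For fixed $x$, the $F_j(x)$ are independent standard normal variables, and $E\sin^2F_j(x)>0.43$. By Hoeffding's inequality, $\sum_j\sin^2\tilde F_j(x)\ge q/4$ except with probability $e^{-q/16}+e^{-q}$. By Markov's inequality, with probability at least 0.95 over $F$, this holds on a set of $\pi$-measure at least $1/2$. On that event,

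$$H(f_0)-H(f_F)\ge a^2q/48>2\Delta .$$

An accurate estimator therefore gives a test between $f_0^{\otimes n}$ and $E f_F^{\otimes n}$, whose total variation distance must be at least $3/4$.

*The distance.* Replacing $\tilde F$ by $F$ changes the mixture by at most $ne^{-\alpha q}$. Given the $x$-coordinates, the $q$ vectors $(F_j(X_i))_{i\le n}$ are independent $N(0,\Sigma)$, where $\Sigma_{il}=\Phi(X_i-X_l)$. If $\Sigma$ were the identity, the $y$-coordinates would be exactly independent and uniform.

When $\|\Sigma-I\|_{HS}\le1/2$, we have $D(N(0,\Sigma)\|N(0,I))\le\frac12\|\Sigma-I\|_{HS}^2$. By Pinsker's inequality, replacing $\Sigma$ by $I$ costs at most $\frac12\sqrt q\,\|\Sigma-I\|_{HS}$. For $q\ge16$ this bound is trivially valid in the other case too. Since $E\|\Sigma-I\|_{HS}\le n\eta$, we conclude that $3/4\le n(e^{-\alpha q}+\sqrt q\,\eta)$. ∎

**Theorem 11.** *There is an absolute $c>0$ such that, for $\kappa\ge\kappa_0$, large $p$ and $1\le\Delta\le cp$,*

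*(a) $\ln n_{\mathcal P}(p,\Delta)\ge cp\ln(p/\Delta)$;*

*(b) $\ln n_{\mathcal L}(p,\Delta)\ge c\sqrt{p/\Delta}-\ln p$.*

**Proof.** (a) By the Minkowski–Hlawka theorem (Conway and Sloane, 1999), there is a lattice $\Gamma\subset\mathbb R^q$ whose nonzero vectors have length at least 1 and whose covolume is at most the volume of the unit ball. That volume is at most $(2\pi e/q)^{q/2}$.

Let $M_0$ be the torus whose characters are $e^{iv\cdot x}$, $v\in\Gamma$, and let $\pi$ be uniform. The eigenvalues of $-\nabla^2$ on $M_0$ are the numbers $|v|^2$, so $\pi\in\mathcal P(M_0,1)$.

Take $\nu(v)=Z^{-1}e^{-|v|^2/2s}$ on $\Gamma$. Poisson summation shows that $\sum_ve^{-|v-u|^2/2s}$ is largest at $u=0$ (Banaszczyk, 1993), which gives the hypothesis on $\nu$. It also shows that

$$Z\ge(2\pi s)^{q/2}\big/\operatorname{covol}(\Gamma)\ge(m/e)^{q/2}.$$

By Parseval's identity, $\eta^2=\sum_v\nu(v)^2\le1/Z$.

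Choose $m=(q/400\Delta)^{1/4}$ and $\alpha=\ln m$. If $c$ is small, then $m\ge e^2$, and so $\eta\le m^{-q/8}$. Lemma 9 gives $\ln n\ge(q/8)\ln m-\ln p$, which proves (a).

(b) Take $M_0=\mathbb R^q$, $\pi=\gamma_1$, $\nu=\gamma_s$, $\alpha=1$ and $m=\sqrt{q/\Delta}/20$. Then $s\le1/4$, and $\eta^2=(1+4s)^{-q/2}\le e^{-m}$. Lemma 9 gives $\ln n\ge m/2-\ln p$. ∎

The torus in (a) has a unit spectral gap and yet exponentially many bounded eigenvalues. Tori built from dense lattices, and quotients by codes like the one in Section 4, served Khot and Naor (2006) as counterexamples in metric embedding.

**Remark 12.** The estimator (1) remains exponentially expensive under (3). Let $f=\gamma_1$ on $\mathbb R^p$ and $n\le e^{cp}$, with $c$ small. With probability tending to one, all squared distances between observations exceed $1.9p$. Since $\Psi(k)\le\ln n$, it follows that, for every $k<n$,

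$$\hat H_k^{(n)}\ge H(f)+\tfrac p2\ln1.9-O(\ln p).$$

## 3. AN ESTIMATOR UNDER THE LOG-SOBOLEV INEQUALITY

For any density $g$, the mean of the energy $-\ln g$ is $H(f)+D(f\|g)$. The entropy is thus the least of all trial enthalpies. We shall show that a finite list of trial densities suffices, and that the logarithm of its length is small. Selection from such a list goes back at least to Barron and Cover (1991); the work lies in constructing it.

In this section constants depend only on $\kappa$, unless indicated otherwise. Write $|x|=d(x,0)$, and let $\mathcal L_0$ consist of those $f\in\mathcal L(M,\kappa)$ with $|\nabla U(0)|^2\le100\kappa p$. For these densities,

$$|\nabla U(x)|\le C(\sqrt p+|x|),\qquad E_f|X|^2\le Cp.\tag{13}$$

The second bound follows from (6), with $g$ the projection of $\gamma_1$ to $M$.

Fix $0<t\le1/(2\kappa)$. Write $f_t=f*\gamma_t=e^{-U_t}$ and $P_t\varphi=\varphi*\gamma_t$. The density $f_t$ satisfies (3) with $K=2\kappa$.

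Smoothing changes the force by about $\sqrt{tp}$. The next lemma shows that the smoothed force can nevertheless be computed linearly, with the much smaller error $t\sqrt p$. This gain produces the square root in (5).

**Lemma 14.** *Let $f=e^{-U}$ and $g=e^{-V}$ belong to $\mathcal L_0$.*

*(a) $\nabla U_t$ is $2\kappa$-Lipschitz, and $|\nabla U_t(y)-P_t\nabla U(y)|\le Ct(\sqrt p+|y|)$.*

*(b) $D(f\|g)\le C\,I(f_t\|g_t)+Ct^2p$.*

**Proof.** Let $\mu^f_y$ be the law on $\mathbb R^p$ with density proportional to $\exp(-U(x)-|x-y|^2/2t)$. Its potential is $1/(2t)$-strongly convex, and $\nabla U_t(y)=\int\nabla U\,d\mu^f_y$. By (6),

$$W_2(\mu^f_{y'},\mu^f_y)\le2|y-y'|,\qquad W_2(N(y,tI),\mu^f_y)\le2t\left(P_t|\nabla U|^2(y)\right)^{1/2}.$$

Since $\nabla U$ is $\kappa$-Lipschitz, these bounds and (13) give (a).

For (b), let $Y=X+\sqrt tZ$, with $Z$ standard normal. Apply the chain rule to the pair $(Y,Z)$, and then (3) to $\mu^g_y$. This gives

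$$D(f\|g)=D(f_t\|g_t)+E\,D(\mu^f_Y\|\mu^g_Y)\le\kappa I(f_t\|g_t)+t\,I(f\|g).$$

By (a), $|\nabla U_t-\nabla U|\le C\sqrt t(\sqrt p+|y|)$, and the same holds for $V$. Also $W_2(f,f_t)\le\sqrt{tp}$. Hence

$$I(f\|g)^{1/2}\le\|\nabla U_t-\nabla V_t\|_{L^2(f)}+C\sqrt{tp}\le I(f_t\|g_t)^{1/2}+C\sqrt{tp},$$

and (b) follows. ∎

Put $L=t^{-1}\ln(1/t)\ln(p/t)$, with $p\ge2$. The following lemma is where (3) gives more than (2). Its proof counts eigenvalues by the trace of a power, as in Arora, Barak, and Steurer (2015).

**Lemma 15.** *Let $K\ge1$, and let $\pi$ be a law on $M$ that satisfies (3) with constant $K$ and has $E_\pi|X|^2\le Kp$. Then $\mathcal L_0$ can be divided into at most $\exp(e^{CL})$ parts, within each of which*

$$\|\nabla U_t-\nabla V_t\|_{L^2(\pi)}\le Ct\sqrt p .$$

*Here $C$ depends only on $\kappa$ and $K$.*

**Proof.** Let $\mathcal R(\nu\|\pi)=\ln\int(d\nu/d\pi)^2d\pi$. We use the following contraction, from Chen, Chewi, Salim, and Wibisono (2022):

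$$\mathcal R(\nu_t\|\pi_t)\le\theta\,\mathcal R(\nu\|\pi),\qquad\theta=(1+t/K)^{-1/2}.\tag{16}$$

Its proof is the same on $M$, and we recall it. By truncation we may suppose that $d\nu/d\pi$ is bounded. With $u=d\nu_s/d\pi_s$ and $J(s)=\int u^2d\pi_s$, the heat equation gives $J'=-\int|\nabla u|^2d\pi_s$. Inequality (3) for $\pi_s$, followed by Jensen's inequality and $\int u\,d\pi_s=1$, gives

$$2(K+s)\int|\nabla u|^2d\pi_s\ge\int u^2\ln(u^2/J)\,d\pi_s\ge J\ln J .$$

Integrating $(\ln J)'\le-\ln J/(2K+2s)$ proves (16).

Regard $P_t$ as a contraction from $L^2(\pi_t)$ to $L^2(\pi)$, and put $S=P_tP_t^*$. This is the Markov operator that adds Gaussian noise and then resamples from the posterior under $\pi$. The resampling cannot increase $\mathcal R$. So (16) gives

$$\mathcal R(\delta_xS^j\|\pi)\le\theta^{j-1}\,\mathcal R(\delta_x*\gamma_t\|\pi_t).$$

To bound the right side, lift $x$ and $\pi$ to $\mathbb R^p$ using shortest representatives. Lifting cannot decrease $\mathcal R$. If the lifted law has mean $z$ and total variance $\sigma^2$, Jensen's inequality bounds its convolution with $\gamma_t$ below by $\gamma_t(\cdot-z)e^{-\sigma^2/2t}$. Therefore

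$$\mathcal R(\delta_x*\gamma_t\|\pi_t)\le\frac{|x-z|^2+\sigma^2/2}t\le\frac{2(|x|^2+Kp)}t .$$

Choose $j\le Ct^{-1}\ln(p/t)$ such that $2\theta^{j-1}/t\le1/(8Kp)$. The function $|x|$ is 1-Lipschitz and has mean at most $\sqrt{Kp}$. Its Gaussian concentration gives

$$\|S^j\|_{HS}^2=\int e^{\mathcal R(\delta_xS^j\|\pi)}d\pi(x)\le E_\pi\exp\frac{|X|^2+Kp}{8Kp}\le3 .$$

Thus $P_t$ is compact, and its singular values satisfy $\sum_i\sigma_i^{4j}\le3$. At most $N=3t^{-4j}\le e^{CL}$ of them exceed $t$.

By (13), $\|\nabla U\|_{L^2(\pi_t)}\le C\sqrt p$. Apply the singular value decomposition to each coordinate of $\nabla U$. Every field $P_t\nabla U$ then lies within $Ct\sqrt p$ of one ball of radius $C\sqrt p$, in a subspace of $L^2(\pi;\mathbb R^p)$ of dimension at most $Np$. That ball is covered by $(C/t)^{Np}$ balls of radius $t\sqrt p$. Lemma 14(a) completes the proof. ∎

Lemma 15 compares forces under a known law $\pi$, whereas we need to compare them under the unknown $f_t$. We use the dynamics to bring the known law toward the unknown one. Each round runs for a bounded time only, and then restarts from a member of the class.

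**Lemma 17.** *There is a set $\mathcal G\subset\mathcal L_0$ with $\ln|\mathcal G|\le e^{CL}$ such that every $f\in\mathcal L_0$ has some $g\in\mathcal G$ with $D(f\|g)\le C_2t^2p$.*

**Proof.** Say that a subset of $\mathcal L_0$ has *size* $r$ if $I(f_t\|g_t)\le r^2p$ for all of its members $f,g$. By (13) and Lemma 14(a), the fields $b_f=-\nabla U_t$ satisfy $|b_f(y)|\le C(\sqrt p+|y|)$. So $\mathcal L_0$ itself has size $C$. We show how to divide a set $\mathcal A$ of size $r$ into parts of size $r/2+Ct$.

Fix $T=T(\kappa)$ with $8\kappa^2e^{-T/2\kappa}\le1/2$, and put $h=t^2$ and $N=\lceil T/h\rceil$. Choose $f^0\in\mathcal A$. Let $Y_0$ have density $f^0_t$, and let $B$ be an independent Brownian motion. For $f\in\mathcal A$, let

$$dX^f_s=b_f(X^f_s)\,ds+\sqrt2\,dB_s,\qquad X^f_0=Y_0 .$$

Since $D(f^0_t\|f_t)\le\kappa r^2p$, the decay of relative entropy and (6) give

$$W_2\left(\operatorname{law}X^f_{Nh},\,f_t\right)\le2\kappa e^{-T/2\kappa}\,r\sqrt p.\tag{18}$$

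We now subdivide $\mathcal A$ repeatedly, attaching a random vector $Y_i$ to each part at stage $i$. Given a part and its $Y_i$, divide the part by Lemma 15 with $\pi=\operatorname{law}Y_i$. In each new part choose a member $g$, and attach

$$Y_{i+1}=Y_i+h\,b_g(Y_i)+\sqrt2\,(B_{(i+1)h}-B_{ih}).$$

We check that Lemma 15 applies uniformly. The log-Sobolev constants of the $Y_i$ satisfy $K_0\le2\kappa$ and $K_{i+1}\le(1+2\kappa h)^2K_i+2h$, so they are at most $C$ for $i\le N$. The linear growth of the drifts and Gronwall's lemma give $E|Y_i|^2\le Cp$ and $E|X^f_s|^2\le Cp$ for $s\le Nh$.

Write $\|\cdot\|$ for the root mean square norm. The last bound shows that $\|X^f_s-X^f_{ih}\|\le C\sqrt{hp}=Ct\sqrt p$ for $ih\le s\le(i+1)h$. Follow a fixed $f$ through its successive parts, and let $\delta_i=\|X^f_{ih}-Y_i\|$, with differences computed in $\mathbb R^p$. Then

$$\delta_{i+1}\le\delta_i+\int_{ih}^{(i+1)h}\|b_f(X^f_s)-b_g(Y_i)\|\,ds\le(1+2\kappa h)\delta_i+Cht\sqrt p .$$

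As $\delta_0=0$, we obtain $\delta_N\le Ct\sqrt p$.

Divide once more, with $\pi=\operatorname{law}Y_N$. For $f,g$ in a final part, the field $b_f-b_g$ is $4\kappa$-Lipschitz. So (18) gives

$$I(f_t\|g_t)^{1/2}\le\|b_f-b_g\|_{L^2(\pi)}+4\kappa W_2(\pi,f_t)\le(Ct+r/2)\sqrt p ,$$

as required.

After $\lceil\log_2(1/t)\rceil$ such rounds, every part has size $Ct$. Each part has passed through at most $Ct^{-3}$ applications of Lemma 15. The logarithm of the number of parts is therefore at most $Ct^{-3}e^{CL}\le e^{C'L}$. Take one member from each part and apply Lemma 14(b). ∎

We can now define the estimator. Take $t=c\sqrt{\Delta/p}$, with $c=c(\kappa)$ so small that $t\le1/(2\kappa)$ and $C_2t^2p\le\Delta/2$. Subtract $X_1$ from the other observations. Divide these into $\lceil8\ln(100|\mathcal G|)\rceil$ blocks of $\lceil Cp\rceil$ observations each, and put

$$\tilde H=\min_{g\in\mathcal G}\ \operatorname*{median}_{\text{blocks}}\ \big[\text{block average of }-\ln g(X_i-X_1)\big].\tag{19}$$

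**Theorem 20.** *Let $p\ge2$ and $1\le\Delta\le p/2$. For every $M$, the estimator (19) is accurate to $\Delta$ on $\mathcal L(M,\kappa)$, and its sample size satisfies*

$$\ln n\le C(\kappa)\sqrt{p/\Delta}\,\ln(p/\Delta)\ln p .$$

**Proof.** Since $E|\nabla U(X_1)|^2\le\kappa p$, the translate $f(\cdot+X_1)$ belongs to $\mathcal L_0$ with probability at least 0.99. Condition on such an $X_1$, and call the translate $f$.

For $g\in\mathcal G$, (2) and (13) give $\operatorname{Var}_f(\ln g)\le Cp$. So each block average lies within $\Delta/2$ of $H(f)+D(f\|g)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians do so with probability at least 0.99.

By Lemma 17, $0\le\min_gD(f\|g)\le\Delta/2$. Hence $|\tilde H-H(f)|\le\Delta$. The sample size is at most $Cp\,e^{CL}$, and $L\le C\sqrt{p/\Delta}\ln(p/\Delta)\ln p$. ∎

Theorems 7, 11 and 20 together prove (4) and (5).

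## 4. EXAMPLE

One might suspect that Theorem 11(a) depends on an unusual mobility matrix. The following example lives on the standard torus. It is a bounded perturbation of a force field made of twofold torsional terms, each involving four angles. The price is a barrier height of order $\ln p$.

**Theorem 21.** *There are absolute constants $c,C>0$ such that the following holds for $p\ge C$. Consider the densities on $\mathbb T^p$ that satisfy (2) with $K=C$ and whose force is $(C\ln p)$-Lipschitz. An estimator accurate to one nat on this class needs at least $e^{cp}$ observations.*

**Proof.** By Gallager (1963), there is $\delta>0$ with the following property. For each large multiple $\ell$ of 6, some $(\ell/2)\times\ell$ zero-one matrix $\mathsf A$ has six ones per row and three per column, and every nonzero solution of $\mathsf Aw=0\pmod2$ has at least $\delta\ell$ ones.

Define $\beta$ by $e^{2\beta}=30\ell$. For $\zeta\in\mathbb T^{\ell/2}$ and $x\in\mathbb T^\ell$, put

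$$u=2x-\mathsf A^{\top}\zeta,\qquad f_0(\zeta,x)\propto\exp\Big(\beta\sum_i\cos u_i\Big).$$

The force is $C\beta$-Lipschitz.

*The spectral gap.* The map $(z,y)\mapsto(\zeta,x)=(2z,\,y+\mathsf A^\top z)$ is $C$-Lipschitz, and under it $u=2y$. It carries a product law to $f_0$: the $z_j$ are uniform, and the $y_i$ have density $\omega\propto e^{\beta\cos2y}$. It suffices to prove (2) for this product law and for functions of $(\zeta,x)$. Such functions are invariant under

$$(z,y)\mapsto(z+\pi a,\ y-\pi\mathsf A^\top a),\qquad a\in\{0,1\}^{\ell/2}.$$

We need two one-dimensional bounds. If $\varphi(y+\pi)=-\varphi(y)$, comparison with the uniform law gives $\int\varphi'^2\omega\ge e^{-2\beta}\int\varphi^2\omega$. If $\varphi(y+\pi)=\varphi(y)$, then $\operatorname{Var}_\omega\varphi\le(\pi^2/8)\int\varphi'^2\omega$. The latter follows from $(\varphi(y)-\varphi(0))^2\le y\int_0^y\varphi'^2$, because $\omega$ is even and decreases on $[0,\pi/2]$.

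Decompose an invariant function by its frequency $v\in\m{Z}^{\ell/2}$ in $z$, and by its parities $w\in\{0,1\}^\ell$ under the shifts $y_i\mapsto y_i+\pi$. The components are orthogonal both in $L^2$ and for the Dirichlet form. Invariance forces $v\equiv\mathsf Aw\pmod2$. There are three cases.

- If $v\ne0$, the ratio of the Dirichlet form to the squared norm is at least 1.
- If $v=0$ and $w\ne0$, then $w$ has at least $\delta\ell$ ones, and the ratio is at least $\delta\ell e^{-2\beta}=\delta/30$.
- If $v=0$ and $w=0$, the product of the periodic inequalities applies.

Hence $f_0$ satisfies (2) with an absolute constant.

*A hidden label.* When no $u_i$ equals $\pi$, take $u_i\in(-\pi,\pi)$ and write $y_i=u_i/2+\pi b_i$, with $b_i\in\{0,1\}$. The class $\sigma$ of $b$ modulo the row space of $\mathsf A$ is a locally constant function of $(\zeta,x)$. Under $f_0$ it is uniform on at least $2^{\ell/2}$ values.

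Let $\phi$ be a smooth bump on the circle, supported within $\beta^{-1/2}$ of $\pi$, with $\phi(\pi)=1$, $|\phi'|\le C\sqrt\beta$ and $|\phi''|\le C\beta$. Let $\psi$ decrease smoothly from $\psi(0)=1$ to 0 on $[1/2,\infty)$, and put

$$\chi=\psi\Big(\sum_i\phi(u_i)^2\Big).$$

Then $\chi$ vanishes near every point where $\sigma$ is undefined. Wherever $\chi\ne0$ the sum is at most $1/2$, so $|\nabla\chi|^2+\|\nabla^2\chi\|_{op}\le C\beta$.

Each $u_i$ lies in the support of $\phi$ with probability at most $e^{1-2\beta}$. Thus $P[\chi=1]\ge1-e/30>0.9$.

*The alternatives.* Add an angle $\theta$. For signs $\xi=(\xi_\sigma)$, let

$$f_\xi=\frac{f_0(\zeta,x)}{2\pi}\left(1+\tfrac12\,\xi_\sigma\,\chi\cos\theta\right).$$

Its force is $C\beta$-Lipschitz. Since the last factor lies in $[1/2,3/2]$, it satisfies (2) with an absolute constant. As in Lemma 9, its entropy is below that of $f_0/2\pi$ by at least $0.9/24$.

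Take 60 independent copies, with independent random signs, and fill any remaining coordinates with uniform angles. We may take $\ell\ge cp$. The entropy difference now exceeds 2.

If the $n$ labels in each copy are distinct, averaging over the signs makes the angles $\theta$ independent and uniform. The two laws of the sample are therefore within $60n^22^{-\ell/2}$ in total variation. An accurate estimator requires this to be at least $0.8$. ∎

## 5. APPLICATIONS

The class $\mathcal L$ contains multimodal torsional models that a normal approximation cannot describe. Let

$$U(\theta)=\sum_iu_i(\theta_i)+W(\theta)\quad\text{on }\mathbb T^p,$$

with $|u_i''|\le b$, as for the threefold potential of methanol. Here $W$ is an arbitrary, unknown many-body interaction with $\|\nabla^2W\|_{op}\le\varepsilon$.

For $\varepsilon\le\varepsilon_0(b)$, the density lies in $\mathcal L(\mathbb T^p,\kappa(b))$. To see this, let $\tau$ be the coordinatewise monotone map from $\gamma_1$ to the product law with potentials $u_i$. The first two derivatives of its components are bounded in terms of $b$. Periodicity gives $|\partial_iW|\le2\pi\varepsilon$. So $|z|^2/2+W(\tau(z))$ is $\frac12$-strongly convex for small $\varepsilon$, and $f$ is a Lipschitz image of the corresponding law.

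For such a molecule, Theorem 20 gives the entropy per angle, to any fixed accuracy, from polynomially many snapshots. It gives the total entropy to one nat from $\exp(C\sqrt p\ln^2p)$ snapshots.

In simulation practice, equilibration is usually judged from autocorrelations. Theorem 11(a) shows that, over general flat spaces, even rapid decay of the autocorrelation of every observable does not make the entropy accessible. When that is all that is known, the exponent attained by the nearest neighbor estimator cannot be improved by more than a constant factor for $\Delta\le p^{0.9}$.

Three limitations should be kept in mind. First, (19) is an exhaustive search, so Theorem 20 bounds the number of observations and not the computing time. Second, the lower bounds concern estimators that see coordinates only, and not the energy function. Third, the constant in Theorem 20 grows rapidly with $\kappa$. Theorem 21 therefore does not by itself separate (2) from (3) on the standard torus. Whether they are separated there for fixed $\kappa$ is left open.
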